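# How Many Binarizations Do Deep Principal Support Vector Machines Need? Sharp Rates for the Loss of Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep principal support vector machines reduce dimension by thresholding the response, fitting one network per threshold, and keeping a few principal components of the fits. The population fits are known to be unbiased for the central $\sigma$-field. We determine how much information about the response they can miss, measured by the excess continuous ranked probability score on the rank scale. Let the response be scalar and continuous, with a conditional distribution function that is uniformly $\beta$-Hölder in $x\in[0,1]^p$, $0<\beta\le1$, and put $\nu=p/\beta$. For the population fits under the hinge loss with penalty $\lambda\ge1/2$, the worst-case loss has exact order $k^{-1-1/(\nu+1)}$ for the best $k$ fixed quantile levels and $k^{-1-2/(\nu+1)}$ for the best $k$ random levels. For $k$ levels tailored to the true distribution it is $k^{-1-2/\nu}\log^2k$. Keeping $k$ principal components from $h$ equal slices gives $h^{-1-1/(\nu+1)}+k^{-1-1/\nu}$. Thus, when $\nu>1$, the principal component step is polynomially worse in the worst case than $k$ random levels, however fine the slicing. Under every placement of the thresholds, polynomially many in the sample size are needed to bring the worst-case loss down to the known estimation rate.

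## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a shorter vector that is equally informative about a response $Y$. Linear methods, beginning with sliced inverse regression (Li, 1991), use linear combinations of $X$. Nonlinear SDR allows any map $g$ such that

$$Y\perp\!\!\!\perp X\mid g(X).\tag{1}$$

Lee et al. (2013) identified its target as the central $\sigma$-field $\mathscr G_{Y|X}$. A good reduction should contain nothing outside $\mathscr G_{Y|X}$, which is unbiasedness, and should miss nothing inside it, which is exhaustiveness.

Principal support vector machines (Li et al., 2011) build a reduction from classifiers for binarized versions of $Y$. Chen, Liu & Qiu (2025) fit these classifiers by neural networks. For their method, DPSVM, they prove unbiasedness and give the rate $n^{-2\beta/(2\beta+p)}\log n$ for the squared error of one fit. They leave the aggregation by principal components without theory, and they name the cost of repeated binarization as a limitation. We ask how far both steps can be improved.

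In linear SDR, Hsing & Carroll (1992) and Zhu & Ng (1995) studied the effect of the number of slices. Finitely many transformations of $Y$ recover the central subspace (Yin & Li, 2011), but the argument counts dimensions and does not apply to $\sigma$-fields. In nonlinear SDR, Tang & Li (2024) let an ensemble of transformations grow with $n$ and prove a convergence rate. Xu et al. (2025) and Choi et al. (2026) study generative and kernel methods. Generic linear projections of a set of dimension below $k$ onto $\mathbb R^k$ are almost surely injective (Barański et al., 2023), but thresholds are far from generic. We know of no earlier sharp rate for the information lost by thresholding or by the principal component step.

Our contributions, all for a scalar continuous response under a uniform Hölder condition, are as follows.

1. We find the worst-case population loss, up to constants, for fixed, random and optimally placed thresholds. Monotonicity alone gives $O(1/k)$. The three true rates are faster and all different, and the last contains an unavoidable factor $\log^2k$.
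2. We find the worst-case population loss of the complete left-versus-right algorithm, including its principal component step.
3. We show that the bounds for fixed thresholds, random thresholds and principal components are stable under $L_2$ estimation error. We also compute how many networks are needed before the loss falls to the estimation rate.

The proof for optimal thresholds adapts the entropy argument known as the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and the girth argument for greedy spanners (Althöfer et al., 1993). The matching example uses a greedy high-girth construction in the spirit of Erdős & Sachs (1963).

**Notations:** On $[0,1]$, $\mathrm{Leb}$ is Lebesgue measure, $\|\cdot\|_2$ is the $L_2$ norm and $\mathrm{id}$ is the identity. Supremum norms are written $\|\cdot\|_\infty$. The constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters $p,\beta,L$ of Assumption 4.1.

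## 2. Preliminaries

### 2.1. Nonlinear SDR

Let $Y$ have a continuous distribution function $F_Y$, so that $U=F_Y(Y)$ is uniform on $[0,1]$. Write

$$F_u(x)=P(U\le u\mid X=x),$$

and let $F(x)$ denote the distribution function $u\mapsto F_u(x)$, with $F_0=0$ and $F_1=1$. Then $EF_u(X)=u$, and $F(X)$ generates $\mathscr G_{Y|X}$ up to null sets.

**Definition 2.1.** The *loss of sufficiency* of a measurable map $g$ is

$$D(g)=\int_0^1E\big[\operatorname{Var}\{F_u(X)\mid g(X)\}\big]\,du.$$

This is the numerator of the Azadkia & Chatterjee (2021) coefficient of dependence between $Y$ and $X$ given $g(X)$. It vanishes exactly when (1) holds. It also equals the increase in the optimal continuous ranked probability score for $U$ when $X$ is replaced by $g(X)$. If $X$ and $X'$ are conditionally independent copies given $g(X)$, then

$$D(g)=\min_\Gamma E\|F(X)-\Gamma(g(X))\|_2^2=\tfrac12E\|F(X)-F(X')\|_2^2,\tag{2}$$

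where $\Gamma$ ranges over measurable maps into $L_2[0,1]$.

### 2.2. Deep principal support vector machines

For a quantile level $q$, which we call a *cut*, the left-versus-right label is $\widetilde Y=I(U>q)-I(U\le q)$. The population objective of Chen et al. (2025) is

$$\lambda\operatorname{Var}f(X)+\lambda t^2+E\rho\big(-\widetilde Y\{f(X)-Ef(X)-t\}\big),$$

with $\rho$ convex and nondecreasing. Substituting $v=f-Ef-t$ turns it into $E\{\lambda v(X)^2+\rho(-\widetilde Yv(X))\}$, which can be minimized separately at each $x$. Hence the minimizer $f_q^*$ over $L_2(P_X)$ is a function of $F_q(X)$.

For the hinge loss, the pointwise objective is $\lambda v^2+1-(1-2F_q)v$ on $[-1,1]$, and it increases with $|v|$ outside this interval. Its minimizer is

$$v_q^*=\frac{1-2F_q}{2\lambda}\quad\text{clipped to }[-1,1].\tag{3}$$

When $\lambda\ge1/2$ there is no clipping, and

$$F_q=q-\lambda(f_q^*-Ef_q^*).\tag{4}$$

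We therefore work with $F_q$ in place of $f^*_q$. This is the most favourable case, since no loss or penalty retains more from a cut than $F_q(X)$.

## 3. Motivation and Methodology

Unbiasedness and a small estimation error do not control $D$: a constant function can have both. We compare four ways of producing $k$ unbiased functions, in the worst case over a class $\mathcal P$ of distributions of $(X,Y)$.

### 3.1. Choice of the cuts

For a finite set $Q$ of cuts, write $F_Q=(F_q)_{q\in Q}$ and $D(Q)=D(F_Q)$. Each cut costs one network. Define

$$R_{\rm fix}(k)=\inf_{|Q|\le k}\sup_{\mathcal P}D(Q),\qquad R_{\rm rand}(k)=\inf_\pi\sup_{\mathcal P}E_{Q\sim\pi}D(Q),\qquad R_{\rm opt}(k)=\sup_{\mathcal P}\inf_{|Q|\le k}D(Q).$$

Here $\pi$ ranges over distributions on sets of at most $k$ cuts. In $R_{\rm opt}$ the cuts may depend on the true distribution, so a lower bound on it covers every data-driven rule.

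Two explicit schemes will be used. The *equal scheme* is $Q_h=\{1/h,\dots,(h-1)/h\}$, as in DPSVM. The *jittered scheme* adds to $Q_h$ independent cuts $q_1,\dots,q_h$, with $q_j$ uniform on the slice $((j-1)/h,j/h)$. It has $2h-1$ cuts.

### 3.2. Aggregation by principal components

For a vector of functions $V$, let $\mathrm{PC}_k(V)$ consist of its inner products with $k$ leading orthonormal eigenvectors of $\operatorname{Cov}V(X)$, with ties broken arbitrarily. The objective determines each fit only up to an additive constant, so we centre the fits. By (4), the population output of DPSVM is then equivalent to $\mathrm{PC}_k(F_{Q_h})$. Put

$$R_{\rm pc}(h,k)=\sup_{\mathcal P}D\big(\mathrm{PC}_k(F_{Q_h})\big).$$

## 4. Theoretical Results

**Assumption 4.1.** $X\in[0,1]^p$, $Y$ has a continuous distribution function, and

$$|F_u(x)-F_u(x')|\le L\|x-x'\|_\infty^\beta\qquad\text{for all }u\in[0,1]\text{ and }x,x'\in[0,1]^p.$$

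Fix $p\ge1$, $0<\beta\le1$ and $L>0$. Let $\mathcal P$ be the class defined by Assumption 4.1, and let $\nu=p/\beta$. By (4), this is the Hölder assumption of Chen et al. (2025), imposed with one constant for all cuts. The upper bounds below allow any distribution of $X$ on the cube. The lower bounds already hold with $X$ uniform.

**Theorem 4.2.** *For the class $\mathcal P$ and all $k\ge2$,*

$$R_{\rm fix}(k)\asymp k^{-1-\frac1{\nu+1}},\qquad R_{\rm rand}(k)\asymp k^{-1-\frac2{\nu+1}},\qquad R_{\rm opt}(k)\asymp k^{-1-\frac2\nu}\log^2k.$$

*The equal scheme attains the first rate and the jittered scheme attains the second.*

The lower bounds apply to every function of $F_Q(X)$. They therefore cover every loss $\rho$, every penalty, every aggregation rule, and the one-versus-another labels formed from the same cuts.

**Theorem 4.3.** *For the class $\mathcal P$ and all $1\le k<h$,*

$$R_{\rm pc}(h,k)\asymp h^{-1-\frac1{\nu+1}}+k^{-1-\frac1\nu}.$$

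If $\nu>1$, which holds whenever $p\ge2$, then $1/\nu<2/(\nu+1)$. Fitting arbitrarily many networks and keeping $k$ principal components is then polynomially worse, in the worst case, than fitting just $k$ networks at jittered cuts. Principal components are optimal for linear reconstruction of the ensemble, whereas sufficiency permits any reconstruction $\Gamma$ in (2).

The next result allows estimated functions, such as those obtained by inserting fitted networks in (4). The training sample is held fixed.

**Theorem 4.4.** *Under Assumption 4.1, let $h\ge2$, and let $\hat F_q$, $q\in Q$, be any functions with $|Q|^{-1}\sum_{q\in Q}\|\hat F_q-F_q\|^2_{L_2(P_X)}\le\epsilon^2$.*

1. *For the equal scheme, $D(\hat F_Q)\lesssim\epsilon^2+h^{-1-1/(\nu+1)}$.*
2. *For the equal scheme and $1\le k<h$, $D(\mathrm{PC}_k(\hat F_Q))\lesssim\epsilon^2+h^{-1-1/(\nu+1)}+k^{-1-1/\nu}$.*
3. *For the jittered scheme, $D(\hat F_Q)\le C\epsilon^2+\Xi(Q)$, where $\Xi\ge0$ does not depend on $\hat F_Q$ and $E\,\Xi(Q)\lesssim h^{-1-2/(\nu+1)}$.*

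Solving the rates of Theorem 4.2 for $k$ gives the number of networks.

**Corollary 4.5.** *Over $\mathcal P$, the least number of cuts whose worst-case population loss is at most $n^{-2\beta/(2\beta+p)}$ has the following order as $n\to\infty$.*

| Cuts | Number required |
|---|---|
| Fixed | $n^{2(\nu+1)/(\nu+2)^2}$ |
| Random | $n^{2(\nu+1)/\{(\nu+2)(\nu+3)\}}$ |
| Optimally placed | $n^{2\nu/(\nu+2)^2}(\log n)^{2\nu/(\nu+2)}$ |

A low structural dimension changes the exponents but does not remove the loss. Suppose $Y\perp\!\!\!\perp X\mid\boldsymbol f_0(X)$, where $\boldsymbol f_0(X)\in[0,1]^d$ and $F_u$ is uniformly Lipschitz in $\boldsymbol f_0$. Applying Theorems 4.2 and 4.3 to the pair $(\boldsymbol f_0(X),Y)$ gives the same rates with $\nu=d$. Even for $d=1$, the best $k$ cuts can lose order $k^{-3}\log^2k$.

Some restriction on the penalty is necessary for the upper bounds. With the hinge loss and $\lambda<1/2$, the clipping in (3) keeps the worst-case loss of the left-versus-right fits bounded away from zero (Remark A.4).

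## 5. Conclusions and Limitations

We have determined, up to constants, how much sufficiency is lost in the slicing and aggregation steps of DPSVM. Jittering the cuts improves the exponent at no extra order of cost, and $k^{-1-2/\nu}\log^2k$ is the limit for any placement.

The lower bounds concern the population reductions, and the hard distributions depend on $k$. A fitted network may accidentally retain more than its target, but no bound on its distance from the target can certify this. The principal components use the population covariance, and the optimal cuts use knowledge of the distribution. We do not treat multivariate responses or labels that are not built from cuts. Constants are not tracked and no experiments are reported, so the results do not predict the gain at a small budget such as ten cuts.

## A. Proofs

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.6 prove the lower bounds. For the upper bounds we may assume $L\ge1$.

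The *width* of a set $c\subset[0,1]^p$ is $\sup_{x,y\in c}\|F(x)-F(y)\|_\infty$. Dividing $[0,1]^p$ into $K=r^p$ congruent cubes, called *cells*, gives width at most $LK^{-1/\nu}$. In particular, for $0<s\le1$, at most $Cs^{-\nu}$ cells are needed to reach width $s$. We fix a point $x_c$ in each cell $c$.

Given $h$, let $p_j(x)=F_{j/h}(x)-F_{(j-1)/h}(x)$. Then $\sum_jp_j(x)=1$ and $Ep_j(X)=1/h$.

### A.1. Equal cuts and principal components

**Proof of Theorem 4.4, part 1.** On a cell $c$ of positive mass and width at most $s$,

$$p_j(x)\le E\{p_j(X)\mid X\in c\}+2s\le\frac1{hP_X(c)}+2s.$$

Hence $E\max_jp_j(X)\le Cs^{-\nu}/h+2s$. Taking $s=h^{-1/(\nu+1)}$ gives

$$E\int_0^1\{F_u(X)-F_{\lceil uh\rceil/h}(X)\}^2du\le\frac1hE\sum_jp_j(X)^2\le\frac1hE\max_jp_j(X)\lesssim h^{-1-\frac1{\nu+1}}.\tag{5}$$

In (2), predict $F_u$ by $\hat F_{\lceil uh\rceil/h}$, with $\hat F_1=1$. The claim follows. ∎

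**Proof of part 2.** Give $\mathbb R^{h-1}$ the norm $|v|_h^2=h^{-1}\sum_jv_j^2$. Since $D\le1$, we may assume $k\ge2$. Put $l=\lfloor k/2\rfloor$.

Take at most $l$ cells of width at most $s\asymp k^{-1/\nu}$. Divide $\{1,\dots,h-1\}$ into $l$ consecutive blocks of size at most $2h/l$. Let $\mathcal S$ be the span of the vectors $F_Q(x_c)$ and the block indicators, so that $\dim\mathcal S\le k$.

For $x\in c$, the sequence $F_Q(x)-F_Q(x_c)$ has entries in $[-s,s]$ and total variation at most 2. Its oscillations on the blocks are therefore at most $2s$ each and sum to at most 2. Approximating it by a constant on each block gives

$$\operatorname{dist}^2(F_Q(x),\mathcal S)\le\frac2l\cdot2s\cdot2\lesssim k^{-1-1/\nu}.$$

Principal components minimize the mean squared distance to an affine subspace of dimension $k$. So some affine function $\widetilde F_Q$ of $\mathrm{PC}_k(\hat F_Q)$ satisfies

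$$E|\widetilde F_Q-\hat F_Q|_h^2\le E\operatorname{dist}^2(\hat F_Q,\mathcal S)\lesssim\epsilon^2+k^{-1-1/\nu}.$$

Apply part 1 to $\widetilde F_Q$. ∎

With $\epsilon=0$, these are the upper bounds for $R_{\rm fix}$ and $R_{\rm pc}$.

### A.2. Jittered cuts

**Proof of Theorem 4.4, part 3.** For $i\ge0$, partition $[0,1]^p$ into dyadic cells of side $2^{-i}$, and put $t_i=32L2^{-i\beta}$. For a cell $c$ of level $i$, define

$$y(c)=ht_iP_X(c)/8,$$

and call $c$ *light* if $y(c)\le1$. Cells of zero mass are ignored.

**Step 1: One level.** Fix $i$ and write $t=t_i$. Within a cell, each $F_u$ varies by at most $t/32$ and each $p_j$ by at most $t/16$. Define

$$J_c=\{j:p_j(x_c)\ge t/2\},\qquad S_{cc'}=\{u:|F_u(x_c)-F_u(x_{c'})|>t/2\}.$$

Let $\mathcal N_c$ be the family of level-$i$ cells throughout which $|J_c|^{-1}\sum_{j\in J_c}p_j\ge t/8$, with $\mathcal N_c$ empty if $J_c$ is empty. This average has expectation $1/h$, so Markov's inequality gives

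$$\sum_{c'\in\mathcal N_c}y(c')\le1.\tag{6}$$

The count $W_{cc'}=\#\{j:q_j\in S_{cc'}\}$ is a sum of independent Bernoulli variables with mean $\mu_{cc'}=h\,\mathrm{Leb}(S_{cc'})$. Hence $Ee^{-W_{cc'}}\le e^{-\mu_{cc'}/2}$. By (6), the variable

$$Z_c=\sum_{c'\in\mathcal N_c}y(c')\exp(\mu_{cc'}/2-W_{cc'})$$

satisfies $EZ_c\le1$.

Now take $x\in c$ and $x'\in c'$. Put $\Delta_u=F_u(x)-F_u(x')$ and $W=\#\{q\in Q:|\Delta_q|>t/16\}$. We claim that

$$h\,\mathrm{Leb}\{|\Delta|>t\}\le4W+2Z_cI(c\text{ light})+2\log_+\frac1{y(c')}.\tag{7}$$

Call a slice *clean* if $|\Delta|\le t/16$ at both of its ends. At most $2W$ slices are not clean. On a clean slice $j$ we have $|p_j(x)-p_j(x')|\le t/8$, and monotonicity in $u$ gives $|\Delta_u|\le p_j(x)+t/16$. In particular, $|\Delta|<t$ on every clean slice outside $J_c$.

If at most half of the slices in $J_c$ are clean, the clean ones number at most $2W$. The left side of (7) is then at most $4W$.

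Otherwise, more than half are clean. For each clean $j\in J_c$, throughout $c'$,

$$p_j\ge t/2-t/16-t/8-t/16=t/4.$$

Thus $c'\in\mathcal N_c$. Also $c\in\mathcal N_c$, so $c$ is light by (6). We have $\{|\Delta|>t\}\subset S_{cc'}$ and $W_{cc'}\le W$. Keeping one term of $Z_c$ gives

$$\mu_{cc'}\le2W+2\log Z_c+2\log\{1/y(c')\},$$

which proves (7).

**Step 2: Summing the levels.** The $t_i$ decrease geometrically from $t_0>1$. For $0\le a\le1$, therefore,

$$a^2\lesssim\sum_it_i^2I(a>t_i),\qquad\sum_it_i^2I(a>t_i/16)\lesssim a^2.$$

Multiply (7) by $t_i^2/h$ and sum over $i$. Apply the result to conditionally independent copies $X,X'$ given $\hat F_Q(X)$. Both have law $P_X$, and $\hat F_Q(X)=\hat F_Q(X')$, so $E\Delta_q^2\le4\|\hat F_q-F_q\|^2_{L_2(P_X)}$. By (2), $D(\hat F_Q)\le C\epsilon^2+\Xi(Q)$, where

$$\Xi(Q)=\frac Ch\sum_{c\text{ light}}t_c^2P_X(c)\Big\{Z_c+\log\frac1{y(c)}\Big\}.$$

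The sum runs over all levels, and $t_c=t_i$ for a cell of level $i$. Hence

$$E\,\Xi(Q)\le\frac{C\Theta}h,\qquad\Theta=\sum_{c\text{ light}}t_c^2P_X(c)\log\frac e{y(c)}.$$

**Step 3: Bounding $\Theta$.** Every light cell lies in a maximal light cell, and the maximal light cells are disjoint. Let $c$ be one of them. By concavity of the logarithm, its $2^{lp}$ descendants $l$ levels down contribute at most

$$2^{-2l\beta}t_c^2P_X(c)\log\{e2^{l(p+\beta)}/y(c)\}.$$

Put $\vartheta=(\nu-1)/(\nu+1)\in[0,1)$, and note that $y\log(e/y)\lesssim y^\vartheta$ on $(0,1]$. Summing over $l$, and then over the maximal light cells, gives

$$\Theta\lesssim\frac1h\sum_ct_c\,y(c)\log\frac e{y(c)}\lesssim\frac1h\sum_c(t_c^\nu)^{1-\vartheta}\Big(\frac{y(c)}{t_c}\Big)^\vartheta.$$

Disjointness gives $\sum_ct_c^\nu\le(32L)^\nu$ and $\sum_cy(c)/t_c\le h/8$. By Hölder's inequality, $\Theta\lesssim h^{\vartheta-1}=h^{-2/(\nu+1)}$. ∎

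Taking $\epsilon=0$ and $h=\lfloor(k+1)/2\rfloor$ gives the upper bound for $R_{\rm rand}$; the case $k=2$ is trivial.

### A.3. Optimally placed cuts

Fix a cover of $[0,1]^p$ by $K$ closed cells of width at most $s$. The *fibre* of $x$ under $Q$ is

$$[x]_Q=\{y:F_Q(y)=F_Q(x)\},$$

and its *size* is the number of cells that it meets. The size is a Borel function of $F_Q(x)$, because the image of each cell under $F_Q$ is compact.

For $m\ge1$, call $Q$ *$(t,m)$-regular* if there is no triple $(x,x',u)$ such that

- $[x]_Q=[x']_Q$;
- $|F_u(x)-F_u(x')|>t$;
- both $[x]_{Q\cup\{u\}}$ and $[x']_{Q\cup\{u\}}$ have size at least $m$.

Regularity is preserved when $Q$ or $t$ increases. If $Q$ is $(t,1)$-regular, all its fibres have width at most $t$.

**Lemma A.1.** *For every integer $b\ge1$ and real $m\ge1$, there is a $(4bs,m)$-regular set of at most $2K^{1+1/b}/m$ cuts.*

*Proof.* Start from the empty set. Whenever the current set is not regular, choose a violating triple $(x_i,x_i',u_i)$ and add $u_i$. Suppose this runs for $T$ steps. Let $A_i$ and $A_i'$ be the fibres of $x_i$ and $x_i'$ just after step $i$. For $l\le i$, the function $F_{u_l}$ is constant on each of these two fibres. For $l<i$ the two constants agree.

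Go through the fibres in the reverse order $A_T,A_T',\dots,A_1,A_1'$. If a fibre meets a cell already met by a *hub*, attach it to that hub. Otherwise declare it a hub, attached to itself. Hubs meet disjoint families of at least $m$ cells, so their number $v$ is at most $K/m$. The hub of $A_i$ has index at least $i$. For $l\le i$, therefore, $F_{u_l}$ is constant on this hub, with a value within $s$ of its value on $A_i$. The same holds for $A_i'$.

Form a multigraph on the hubs, in which edge $i$ joins the hubs of $A_i$ and $A_i'$. Consider a cycle of length $\ell\ge1$, and let $l$ be its smallest edge index. Then $F_{u_l}$ is constant on every hub of the cycle. It changes by more than $4bs-2s$ across edge $l$, and by at most $2s$ across each other edge. Hence $\ell>2b$.

A graph on $v$ vertices with no cycle of length at most $2b$ has at most $v(v^{1/b}+1)$ edges. Otherwise it would have a subgraph of minimum degree above $v^{1/b}+1$, in which a breadth-first search to depth $b$ finds more than $v$ vertices. Thus $T\le2v^{1+1/b}\le2K^{1+1/b}/m$, and the procedure stops. ∎

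The next lemma is the pinning argument, started at a stopping time so that $\log K$ is replaced by $\log m$.

**Lemma A.2.** *Let $Q^0$ be $(t,m)$-regular, with $t\ge s$. For any $u_1,\dots,u_N$, put $Q^i=Q^0\cup\{u_1,\dots,u_i\}$, and let $X^i$ be a conditionally independent copy of $X$ given $\mathscr F_i=\sigma(F_{Q^i}(X))$. Then*

$$\sum_{i=0}^{N-1}P\big(|F_{u_{i+1}}(X)-F_{u_{i+1}}(X^i)|>t\big)\le2+\log m.$$

*Proof.* Denote the $i$th event by $V_i$. Let $\tau(x)$ be the first $i$ at which $[x]_{Q^i}$ has size less than $m$, or $\infty$ if there is none. Then $\tau=\tau(X)$ is a stopping time for $(\mathscr F_i)$.

By regularity, $V_i$ implies $\min\{\tau(X),\tau(X^i)\}\le i+1$. The events $\{\tau(X)\le i\}$ and $\{\tau(X^i)\le i\}$ coincide. Hence

$$P(V_i)\le2P(\tau=i+1)+P(V_i,\ \tau\le i).$$

The first terms sum to at most 2.

Assign each $x$ measurably to a cell $c(x)$ containing it. Let $\eta_i$ be the entropy of the conditional law of $c(X)$ given $\mathscr F_i$, and write $u=u_{i+1}$. Then $\eta_i-E(\eta_{i+1}\mid\mathscr F_i)$ is the conditional mutual information of $c(X)$ and $F_u(X)$. It equals the Kullback–Leibler divergence of the conditional law of $(c(X),F_u(X))$ from that of $(c(X),F_u(X^i))$.

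The set $\{(c,z):z\in F_u(c)\}$ has probability one under the first law. Since $s\le t$, it has probability at most $1-P(V_i\mid\mathscr F_i)$ under the second. By data processing,

$$\eta_i-E(\eta_{i+1}\mid\mathscr F_i)\ge-\log\{1-P(V_i\mid\mathscr F_i)\}\ge P(V_i\mid\mathscr F_i).$$

Multiply by $I(\tau\le i)$, take expectations and sum. Since $\eta_\tau\le\log m$, we obtain

$$\sum_{i<N}P(V_i,\ \tau\le i)\le E\{I(\tau<N)(\eta_\tau-\eta_N)\}\le\log m.\qquad∎$$

**Proof of the upper bound for $R_{\rm opt}$.** We may assume $k$ is large. Take $K=\lfloor(k/12)^{1/p}\rfloor^p$ and $s=LK^{-1/\nu}$. Let $j^*$ be the least integer with $2^{j^*}\ge\log_2K$.

Apply Lemma A.1 with $b=2^j$ and $m=K^{2/b}$ for each $0\le j<j^*$, and once more with $b=2^{j^*}$ and $m=1$. Let $Q^0$ be the union of these sets. Since $2^{j^*-1}<\log_2K$,

$$|Q^0|\le2K\sum_{j<j^*}K^{-2^{-j}}+4K\le2K\sum_{l\ge0}2^{-2^l}+4K\le6K\le k/2.$$

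Put $t^*=4s2^{j^*}\le8s\log_2K$. We bound the sum in Lemma A.2 in three ranges of $t$.

- For $t\ge t^*$ it is zero, because every fibre has width at most $t^*$.
- For $4s\le t<t^*$, choose $b=2^j$ with $4bs\le t<8bs$. The sum is at most $2+16(s/t)\log K$.
- For $t<4s$, use instead a cover by at most $Ct^{-\nu}$ cells of width at most $t$. Every set is regular when $m$ exceeds the number of cells, so the sum is at most $2+\log(Ct^{-\nu})$.

Now take $N=\lfloor k/2\rfloor$ and let $u_1,\dots,u_N$ be independent and uniform. By (2), and because $u_{i+1}$ is independent of $Q^i$,

$$ED(Q^i)=\int_0^\infty t\,P\big(|F_{u_{i+1}}(X)-F_{u_{i+1}}(X^i)|>t\big)\,dt.$$

Since $D(Q^i)$ is nonincreasing in $i$,

$$N\,ED(Q^N)\le\int_0^{4s}t\{2+\log(Ct^{-\nu})\}\,dt+\int_{4s}^{t^*}(2t+16s\log K)\,dt\lesssim s^2\log^2k.$$

Some realization of $Q^N$ therefore has at most $k$ cuts and loss $O(k^{-1-2/\nu}\log^2k)$. ∎

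### A.4. Lower bounds for fixed and random cuts

All the lower bounds use one consequence of (2). Suppose $g$ takes a single value on two disjoint sets, each of probability $\omega$, and $F(x)$ equals $G$ on the first and $G'$ on the second. Then these sets contribute at least

$$\tfrac12\omega\|G-G'\|_2^2\tag{8}$$

to $D(g)$. Contributions from disjoint pairs of sets add.

A *state* is a continuous nondecreasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(1)=1$. Put $L_0=L/(2p)$.

**Lemma A.3.**

*(i) Let states $G^z$, $z\in\{1,\dots,r\}^p$, have average $\mathrm{id}$ and satisfy $\|G^z-G^{z'}\|_\infty\le L_0(\|z-z'\|_\infty/r)^\beta$. Then some distribution in $\mathcal P$, with $X$ uniform, has $F(x)=G^z$ on disjoint sets of probability $(2r)^{-p}$ each.*

*(ii) Let states $G^1,\dots,G^S$ have average $\mathrm{id}$, with $\|G^j-\mathrm{id}\|_\infty\le1/M$ and $S\le14M^\nu$. There are a constant $\alpha=\alpha(p,\beta,L)\in(0,1]$ and a distribution in $\mathcal P$, with $X$ uniform, such that $F(x)=\mathrm{id}+\alpha(G^j-\mathrm{id})$ on disjoint sets of equal probability $\asymp1/S$. The covariance function of $F(X)$ is a positive multiple of $\sum_j(G^j-\mathrm{id})^{\otimes2}$.*

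*Proof.* (i) Let $z(x)$ have coordinates $\lceil rx_l\rceil$, clipped to $\{1,\dots,r\}$. Let $\xi$ be uniform on $[-1/(4r),1/(4r)]^p$, and define $F(x)=E_\xi G^{z(x+\xi)}$. Draw $Y$ from $F(X)$.

The mass exchanged across each interior cell boundary is symmetric, so $z(X+\xi)$ is uniform. Hence $Y$ is uniform and $U=Y$. On the central cube of side $1/(2r)$ in cell $z$, we have $F(x)=G^z$.

The $l$th coordinate of $z(x+\xi)$ is monotone in $x_l$, and its expectation is $2r$-Lipschitz. Thus $E\|z(x+\xi)-z(x'+\xi)\|_\infty\le2pr\|x-x'\|_\infty$. Jensen's inequality now gives Assumption 4.1.

(ii) Take $r=2\lceil S^{1/p}\rceil+1$. Place the states $\mathrm{id}+\alpha(G^j-\mathrm{id})$ at distinct sites whose coordinates are all even, and place $\mathrm{id}$ elsewhere. Since $r^\beta\lesssim M$, part (i) applies for a small constant $\alpha$. The result has the form

$$F(x)=\mathrm{id}+\alpha\sum_j\chi_j(x)(G^j-\mathrm{id}),$$

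where the $\chi_j$ are disjointly supported translates of one function. The covariance formula follows. ∎

**Remark A.4.** For $\lambda<1/2$, apply (ii) with $M=1$ to $\mathrm{id}\pm T$, where $T$ is the tent of slopes $\pm1$ on $[0,1/2-\lambda]$. By (3), the two resulting states have the same hinge solution at every cut. By (8), the loss is at least a positive constant depending on $\lambda,p,\beta,L$.

**Proof of the lower bounds for $R_{\rm fix}$ and $R_{\rm rand}$.** Put $M=\lceil k^{1/(\nu+1)}\rceil$ and $J=\lceil6k/M\rceil$. Then $6k\le JM\le8k$ and $J\le7M^\nu$.

Divide $[0,1]$ into $M$ equal *rounds*. Divide round $m$ into $J$ equal *slots* $I_{m1},\dots,I_{mJ}$. Let $B_i$ be the state with density $J$ on $\bigcup_mI_{mi}$. Let $T_{mi}$ be the tent on $I_{mi}$ with slopes $\pm J$, so that $\|T_{mi}\|_2^2=1/(12JM^3)$.

For any collection of *marked* slots, define

$$G^{i,\pm}=B_i\pm\sum_{m:\,I_{mi}\text{ marked}}T_{mi}.$$

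These $2J$ functions are states with average $\mathrm{id}$. They agree with $\mathrm{id}$ at the ends of the rounds, so they lie within $1/M$ of it. Apply Lemma A.3(ii). If no cut is interior to a marked slot with index $i$, then $F_Q$ does not distinguish the two states with index $i$.

For fixed $Q$, mark every slot with no cut in its interior. There are at least $JM/2$ such slots, so (8) gives

$$D(Q)\gtrsim\frac1J\cdot JM\cdot\frac1{JM^3}\asymp k^{-1-\frac1{\nu+1}}.$$

For $Q\sim\pi$, choose a round whose interior contains at most $k/M\le J/6$ cuts in expectation, and mark its $J$ slots. In expectation at least $5J/6$ of them have no interior cut. Hence

$$ED(Q)\gtrsim\frac1{JM^3}\asymp k^{-1-\frac2{\nu+1}}.\qquad∎$$

### A.5. Lower bound for principal components

**Proof of the lower bound in Theorem 4.3.** The components are functions of $F_{Q_h}(X)$, so Section A.4 gives $R_{\rm pc}(h,k)\gtrsim h^{-1-1/(\nu+1)}$. If $h<24k$, this is also $\gtrsim k^{-1-1/\nu}$. Assume from now on that $h\ge24k$.

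**Step 1: The states.** Let $M$ be a power of two with $k^{1/\nu}\le M<2k^{1/\nu}$, and let $J=\lceil k/M\rceil$. Then $k\le JM\le3k$. Let $(H_{am})$ be an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and its rows are orthogonal.

Put $b=\lfloor h/(4JM)\rfloor\ge2$ and $w=4b/h$, so that $1/2\le JMw\le1$. Divide $[0,JMw]$ into $M$ rounds, each with $J$ slots $I_{mi}$ of length $w$. Let $B_i$ have density $J$ on $\bigcup_mI_{mi}$, density 1 on $(JMw,1]$, and density 0 elsewhere. Let $T^l_{mi}$ be the tent with slopes $\pm J$ on the $l$th quarter of $I_{mi}$. Define

$$\Phi_{ia}=\sum_mH_{am}T^4_{mi},\qquad\Psi_{ia}=\frac13\sum_mH_{am}\big(T^1_{mi}-2T^2_{mi}+T^3_{mi}\big),$$

and

$$G^{i,a,\tau,\sigma}=B_i+\tau\Phi_{ia}+\sigma\Psi_{ia},\qquad i\le J,\ a\le M,\ \tau,\sigma\in\{-1,1\}.$$

These are $4JM\le12M^\nu$ states. They have average $\mathrm{id}$ and lie within $1/M$ of it, so Lemma A.3(ii) applies.

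**Step 2: The spectrum.** In this step, regard functions as vectors of their values on $Q_h$. The covariance matrix of $F_{Q_h}(X)$ is a positive multiple of

$$\Sigma=M\sum_i(B_i-\mathrm{id})^{\otimes2}+\sum_{i,a}\Phi_{ia}^{\otimes2}+\sum_{i,a}\Psi_{ia}^{\otimes2}.$$

The tents are disjointly supported translates of one another by multiples of $1/h$. They therefore have a common squared norm $\zeta$, which is positive because $b\ge2$. The $\Phi_{ia}$ are orthogonal with squared norm $M\zeta$. The $\Psi_{ia}$ are orthogonal with squared norm $\frac23M\zeta$.

Each $\Psi_{ia}$ is orthogonal to every $\Phi_{i'a'}$, by disjointness of supports. It is also orthogonal to every $B_{i'}-\mathrm{id}$, because that function is affine on each slot and a second difference annihilates affine functions.

It follows that every $\Psi_{ia}$ is an eigenvector of $\Sigma$ with eigenvalue $\frac23M\zeta$. On the other hand, $\Sigma\succeq\sum_{i,a}\Phi_{ia}^{\otimes2}$, so at least $JM\ge k$ eigenvalues are $M\zeta$ or more. The $k$ leading eigenvectors are thus orthogonal to all the $\Psi_{ia}$.

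**Step 3: The loss.** The components do not depend on $\sigma$. Pair the states that differ only in $\sigma$. By (8),

$$D\big(\mathrm{PC}_k(F_{Q_h})\big)\gtrsim\|\Psi_{11}\|_2^2\asymp MJ^2w^3\asymp\frac1{JM^2}\asymp k^{-1-1/\nu}.\qquad∎$$

### A.6. Lower bound for optimally placed cuts

**Proof of the lower bound for $R_{\rm opt}$.** Since $R_{\rm opt}$ is nonincreasing, we may assume $k$ is large. We construct order $k$ pairs of states such that each cut separates at most one pair. The two states of a pair will differ by order $k^{-1/\nu}\log k$ on an interval of length of order $1/k$.

**Step 1: A matching with no short cycles.** Let $r=\lceil(8k)^{1/p}\rceil$ and $\mathcal Z=\{1,\dots,r\}^p$. For a matching $\mathcal M$ on $\mathcal Z$, let $d_{\mathcal M}$ be the shortest-path pseudometric with two kinds of move. A *hop* from $z$ to $z'\ne z$ costs $\|z-z'\|_\infty^\beta$, and crossing an edge of $\mathcal M$ costs nothing.

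Choose $\kappa=\kappa(p,\beta)>0$ with $\sum_{v\in\mathbb Z^p\setminus\{0\}}e^{-\kappa\|v\|_\infty^\beta}\le1/4$, and put

$$\varrho=\frac{\beta\log r}{2\kappa}\asymp\log k.$$

A simple path from a given site is determined by its hops $v_1,\dots,v_j$ and by whether it crosses a matching edge at each of the $j+1$ opportunities. So every closed ball of radius $\varrho$ contains at most

$$\sum_{j\ge0}2^{j+1}\sum_{v_1,\dots,v_j\neq0}\exp\Big\{\kappa\Big(\varrho-\sum_l\|v_l\|_\infty^\beta\Big)\Big\}\le4e^{\kappa\varrho}=4r^{\beta/2}=:V$$

sites, whatever the matching.

Start from the empty matching. While more than $V$ sites are unmatched, match two of them whose current distance exceeds $\varrho$. For large $k$, the final matching $\mathcal M$ has $N\ge(r^p-V)/2\ge2k$ edges. Every edge $e=\{e^+,e^-\}$ satisfies

$$d_{\mathcal M\setminus\{e\}}(e^+,e^-)>\varrho.\tag{9}$$

Otherwise $e$ would lie on a simple cycle of cost at most $\varrho$. The matching edge of that cycle which was added last would then have violated the rule.

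Edges have diameter zero in $d_{\mathcal M}$, so the ball bound lets us colour them greedily with at most $V$ colours, with edges of one colour more than $\varrho$ apart.

**Step 2: The states.** Define

$$\varphi_e^\pm(z)=\max\{0,\ \varrho-d_{\mathcal M\setminus\{e\}}(z,e^\pm)\}.$$

These functions are 1-Lipschitz for the metric $\|z-z'\|_\infty^\beta$. Each takes equal values at the two ends of every edge other than $e$, and vanishes on the other edges with the colour of $e$. By (9), $\varphi_e^\pm(e^\pm)=\varrho$ and $\varphi_e^\pm(e^\mp)=0$.

Put $a=L_0r^{-\beta}$. We build a nondecreasing chain of functions on $\mathcal Z$ of the form $\ell+a\psi$, with $\ell$ constant. Start from $\ell=0$ and $\psi=0$, and treat the colours in turn. For each edge $e$ of the current colour, make three moves:

1. Replace $\psi$ by $\max(\psi,\varphi_e^+)$.
2. Increase $\ell$ by $1/(2N)$.
3. Replace $\psi$ by $\max(\psi,\varphi_e^-)$.

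At the end of a colour, raise $\psi$ to the constant $\varrho$. Then absorb $a\varrho$ into $\ell$ and reset $\psi=0$, which leaves the function unchanged. After the last colour the function is a constant, of value at most $1/2+Va\varrho$. This is below 1 for large $k$, because $Va\varrho=4L_0r^{-\beta/2}\varrho\to0$. Finish the chain with the constant 1.

Interpolate linearly along the chain, and parametrize it by the average $u$ of the function over $\mathcal Z$. Let $G^z(u)$ be its value at $z$. The $G^z$ are states with average $\mathrm{id}$. Maxima and convex combinations preserve the Lipschitz bound, so Lemma A.3(i) applies.

**Step 3: The loss.** The two ends of an edge $e$ have equal values at every member of the chain, except just after moves 1 and 2 for $e$. Hence $G^{e^+}$ and $G^{e^-}$ differ only on the open interval of $u$ covered by the three moves for $e$. These intervals are disjoint for different edges. Any $k$ cuts therefore leave at least $N-k\ge N/2$ pairs unseparated.

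Before move 1 for $e$, the colouring ensures that $\psi$ vanishes at both ends of $e$. During move 2, which has length $1/(2N)$ in $u$, the two states therefore differ by exactly $a\varrho$. By (8), every $Q$ with $|Q|\le k$ satisfies

$$D(Q)\ge\frac N2\cdot\frac{(2r)^{-p}}2\cdot\frac{(a\varrho)^2}{2N}\asymp k^{-1-2/\nu}\log^2k.$$

This completes the proof of Theorem 4.2. ∎
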